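# A Cubic Lower Bound on the Finite Length Scaling of Ternary Polar Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ternary polar codes with Arıkan's $2\times2$ kernel and successive cancellation (SC) decoding are considered. Goldin and Burshtein showed numerically that a blocklength of order $(I(W)-R)^{-6.504}$ suffices at rate $R$. Here it is proved that the exponent cannot be lowered below $3$ on any ternary channel with $0<I(W)<1$. The bound holds when the block error probability, averaged over the frozen symbols, is below a small absolute constant. It also holds when the sum of the Bhattacharyya parameters over the information set is bounded by any fixed constant.

**Index Terms**—ternary polar codes, scaling exponent, converse bounds

## I. Introduction

Arıkan's polar codes [1] achieve the symmetric capacity $I(W)$ of every discrete memoryless channel (DMC) whose input alphabet has prime size [2]. A blocklength $N=O((I(W)-R)^{-\mu})$ suffices for some finite scaling exponent $\mu$ [3]. For ternary inputs, Goldin and Burshtein [4] obtained $\mu\le6.504$ numerically; see also [5].

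In the other direction, Hassani, Alishahi and Urbanke [6] proved $\mu\ge3.579$ for every nontrivial binary symmetric-output channel, under the Bhattacharyya sum criterion. Their bound transfers to the ternary erasure channel, but their argument does not cover general ternary channels. It relies on the erasure channel having the largest polarization step, and this fails for ternary inputs. Over $\mathbb F_4$ a $2\times2$ kernel even attains $\mu<3.451$ on some channels [7]. To our knowledge, the only published lower bound for general ternary channels is $\mu\ge2$, which holds for all codes when the dispersion is positive [8].

We prove $\mu\ge3$ for every ternary DMC with $0<I(W)<1$, under SC decoding with a sufficiently small error probability or under the Bhattacharyya sum criterion (Proposition 1). Thus no choice of channel or information set brings the exponent in [4] below $3$.

As in [6], we find a function of the channel whose expectation decays slowly. It involves a second parameter that measures the distance from an erasure channel, a device similar to the edge mass of [7]. Fourier coefficients of the posterior were used for polar codes in [10]. Moments of the posterior and explicit estimators are familiar from reconstruction on trees [11], [12].

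## II. Preliminaries

### A. General definitions and results

Let $W$ be a DMC with uniform input in $\mathbb Z_3$. Information and rates are measured in base $3$. Take two independent uses of $W$ with inputs $X_1,X_2$, and put $U=X_1-X_2$. Then $W^-$ is the channel $U\to(Y_1,Y_2)$, and $W^+$ is the channel $X_2\to(Y_1,Y_2,U)$. If $\mathbf v_1,\mathbf v_2$ are the posteriors of $X_1,X_2$, the new posteriors are

$$v^-_u=\sum_x v_{1,u+x}\,v_{2,x},\qquad v^+_x=\frac{v_{1,u+x}\,v_{2,x}}{v^-_u},\tag{1}$$

where $U=u$ has conditional probability $v_u^-$. We write $W_n$ for the result of $n$ transformations with independent uniform signs. By the chain rule, $\mathrm E[I(W_n)]=I(W)$.

For a probability vector $\mathbf v$, let $z=\sum_xv_x\omega^x$ with $\omega=e^{2\pi i/3}$, and define

$$\begin{aligned}
T&=|z|^2, & t&=1-T=3(v_0v_1+v_1v_2+v_2v_0),\\
m&=\operatorname{Re}z^3, & c&=27v_0v_1v_2=1-3T+2m,\\
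p&=\tfrac13(t-c)=\tfrac23(T-m), & b&=t-p=\tfrac13(2t+c).
\end{aligned}$$

The Bhattacharyya parameter is $Z=\sum_x\sqrt{v_xv_{x+1}}$. For a channel, these letters denote averages over its posterior. Superscripts $\pm$ refer to $W^\pm$, and a time index $n$ or $k$ refers to $W_n$ or $W_k$. For both vectors and channels,

$$T+b+p=1,\qquad 0\le p\le\min(T,t/3)\le\tfrac14,\qquad b\ge\tfrac23t.\tag{2}$$

Here $p\le T$ is Schur's inequality $c\ge4t-3$. The other inequalities follow from $m\le T$ and $c\ge0$. The condition $0<I(W)<1$ is equivalent to $Tt>0$.

An erasure channel has $p=0$, and $b$ is its erasure probability. At the other extreme is the noisy typewriter, which adds $0$ or $1$ to its input with equal probability and has $p=1/4$. Its step $I(W)-I(W^-)$ is about $0.315$, compared with $0.233$ for the erasure channel of the same capacity.

The following facts are standard.

**Lemma 1.** Every ternary channel satisfies

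$$Z^+=Z^2,\quad Z\le Z^-\le2Z+2Z^2,\quad Z^2\le t\le\min(\tfrac32Z,\,3P),\quad 1-I\le2Z,\quad I\ge T/3,$$

where $P$ is the error probability of the best decision on one input symbol.

*Proof:* The identity follows from (1), and $Z^-\ge Z$ follows from concavity. Since $1+2Z=(\sum_x\sqrt{v_x})^2$, subadditivity of the square root gives $1+2Z^-\le(1+2Z)^2$. The bounds on $t$ follow from Cauchy–Schwarz, from $\sqrt{v_xv_{x+1}}\le1/2$, and from $t=\frac32(1-\sum_x v_x^2)$. Shannon entropy is at most Rényi entropy of order $1/2$, so $1-I\le\log_3(1+2Z)$. Finally, $|z|\le\sum_x|v_x-\frac13|$, so Pinsker's inequality gives $I\ge T/(2\ln3)$. ∎

### B. Results about mirror symmetric channels

The number $z^3$ determines $\mathbf v$ up to a cyclic shift, and the reflection $x\mapsto-x$ conjugates it. We call a channel *mirror symmetric* if $z^3$ and $\bar z^3$ have the same distribution.

**Lemma 2.** For every $W$, the channel $W^-$ is mirror symmetric and $T^-=T^2$. If $W$ is mirror symmetric, then so is $W^+$, and

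$$b^-=b(2-b)+\tfrac52p^2.\tag{3}$$

*Proof:* By (1), $z^-=z_1\bar z_2$. This gives $T^-=T^2$, and exchanging the two copies conjugates $z^-$. The conditional distribution of $(z^+)^3$ depends only on $z_1^3$ and $z_2^3$, and is conjugated when both are conjugated. So $W^+$ inherits mirror symmetry.

Under mirror symmetry $m^-=m^2$, and hence $p^-=2Tp-\frac32p^2$. Substituting in $b^-=1-T^2-p^-$ gives (3). ∎

Suppose $0<I(W)<1$, and put $\sigma=T/(T+b)$ and $\bar\sigma=1-\sigma$. Then

$$T=\sigma(1-p),\qquad b=\bar\sigma(1-p).\tag{4}$$

**Lemma 3.** If $W$ is mirror symmetric and $0<I(W)<1$, then $c^+\ge c^2$ and $A\le T^+\le B$, where

$$A=\frac{12\sigma(3+T)}{18+31\sigma},\qquad B=1-t^2+3p^2.$$

*Proof:* For strictly positive $\mathbf v_1,\mathbf v_2$, the average of $c(\mathbf v^+)$ over $u$ is $\frac{c_1c_2}{27}\sum_u(v_u^-)^{-2}\ge c_1c_2$. Otherwise $c_1c_2=0$. Thus $c^+\ge c^2$.

The variables $\xi_i=z_i\omega^{-X_i}$ are independent. Since $\mathrm E[\omega^{X_i}\mid Y_i]=z_i$, they satisfy $\mathrm E\xi_i=\mathrm E|\xi_i|^2=T$ and $\operatorname{Re}\mathrm E\xi_i^2=m$. The estimator

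$$\hat z=z_1\omega^{-U}+z_2+\tfrac13\bar z_1\bar z_2\omega^{U}=\omega^{X_2}\left(\xi_1+\xi_2+\tfrac13\bar\xi_1\bar\xi_2\right)$$

is a function of the output of $W^+$. Hence

$$\mathrm E\big[\hat z\,\overline{z^+}\big]=\mathrm E[\hat z\,\omega^{-X_2}]=2T+\tfrac13T^2,\qquad \mathrm E|\hat z|^2=2T+\tfrac{19}9T^2+\tfrac43mT.$$

Cauchy–Schwarz, $m=T-\frac32p$ and (4) yield

$$T^+\ge\frac{T(6+T)^2}{18+19T+12m}=\frac{\sigma(6+T)^2}{18+31\sigma}\ge A.$$

The bound $T^+\le B$ is proved in Appendix A. ∎

## III. Analysis and Numerical Results

On an erasure channel the two transformations multiply $Tb$ by $T(1+T)\ge2T^{3/2}$ and by $b(1+b)\ge2b^{3/2}$. The powers $2/3$ of these factors therefore sum to at least $2^{2/3}$. We shall extend this inequality to all mirror symmetric channels after inserting a weight. Define

$$\Phi=T(3+T)\,b,\qquad L^\pm=\frac{\Phi^\pm}{\Phi},\qquad \eta=\frac{Tt}{3+T},$$

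and, for $s\in[0,1]$,

$$\psi(s)=s+s^2-\frac{s^2(1-s)(1+7s)}{20},\qquad \chi(s)=\frac{(3-s)^2(4+s)}{18+31s}.$$

**Lemma 4.** If $W$ is mirror symmetric and $0<I(W)<1$, then:

1. $L^-\ge(1-\eta)\psi(\sigma)$ and $L^+\ge\min\{(1+\eta)\psi(\bar\sigma),\chi(\sigma)\}$.
2. For $\sigma\le1/2$, $L^-\ge\sigma+\frac7{12}\sigma^2$ and $L^+\ge2-4.3\sigma$.
3. For $\sigma\ge1/2$, $L^-\ge2-4.3\bar\sigma$ and $L^+\ge(1+\eta)\psi(\bar\sigma)\ge\bar\sigma$.
4. $L^\pm\ge\sigma\bar\sigma$.
5. $\eta\le\eta^*(\sigma)$, where $\eta^*$ equals $0.072$, $0.067$, $0.054$ and $0.032$ on $(0,0.7]$, $(0.7,0.8]$, $(0.8,0.9]$ and $(0.9,1)$, respectively.

The proof, given in Appendix B, eliminates $p$ from Lemmas 2 and 3. The main inequality now reduces to finitely many evaluations.

**Lemma 5.** There is an absolute constant $\beta\in(2/3,1)$ such that every mirror symmetric $W$ with $0<I(W)<1$ satisfies

$$(L^-)^\beta+(L^+)^\beta\ge2^\beta.\tag{5}$$

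*Proof:* We show that $(L^-,L^+)$ is coordinatewise at least a convex combination of points from a fixed finite list.

If $\sigma\le1/20$, part 2 of Lemma 4 shows that $(0,2)$ and $(0.05,1.785)$ suffice. If $\sigma\ge19/20$, part 3 shows that $(2,0)$ and $(1.785,0.05)$ suffice.

For the remaining range put $\sigma_j=j/20$. A function whose second derivative is at most $M\ge0$ on $[\sigma_j,\sigma_{j+1}]$ is at least its chord minus $M/3200$ there. By (8) in Appendix B, $\psi''\le4.3$ on $[0,1]$ and $\chi''\le12$ on $[1/20,1]$. Accordingly, let $d=0.0014$ and define

$$\begin{aligned}
\mathbf r_j(\eta)&=\big((1-\eta)(\psi(\sigma_j)-d),\ (1+\eta)(\psi(1-\sigma_j)-d)\big), &&1\le j\le19,\\
\mathbf s_j&=\big(\sigma_j+\tfrac7{12}\sigma_j^2-d,\ \chi(\sigma_j)-0.004\big), &&1\le j\le10.
\end{aligned}$$

Suppose $\sigma_j<\sigma\le\sigma_{j+1}$. If $L^+\ge(1+\eta)\psi(\bar\sigma)$, then $(L^-,L^+)$ dominates a convex combination of $\mathbf r_j(\eta)$ and $\mathbf r_{j+1}(\eta)$. These points are affine in $\eta$, and $0\le\eta\le\eta^*(\sigma_{j+1})\le\eta^*(\sigma_j)$. So it is enough to list all the points $\mathbf r_j(0)$ and $\mathbf r_j(\eta^*(\sigma_j))$. In the other case, Lemma 4 gives $\sigma<1/2$ and $L^+\ge\chi(\sigma)$, so $\mathbf s_j$ and $\mathbf s_{j+1}$ suffice.

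Let $F(x,y)=x^{2/3}+y^{2/3}$. We have $F(0.05,1.785)>1.607$. Table I gives lower bounds on $F(\mathbf s_j)$ and on
$$F_j=\min\{F(\mathbf r_j(0)),F(\mathbf r_j(\eta^*(\sigma_j)))\}.$$

**Table I**

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| $F(\mathbf s_j)$ | 1.614 | 1.606 | 1.597 | 1.592 | 1.589 | 1.591 | 1.597 | 1.606 | 1.618 | 1.633 |
| $F_j$ | 1.635 | 1.639 | 1.635 | 1.629 | 1.623 | 1.618 | 1.613 | 1.610 | 1.608 | 1.606 |

| $j$ | 11 | 12 | 13 | 14 | 15 | 16 | 17 | 18 | 19 |
|---|---|---|---|---|---|---|---|---|---|
| $F_j$ | 1.600 | 1.595 | 1.592 | 1.589 | 1.590 | 1.590 | 1.598 | 1.595 | 1.606 |

All these values exceed $2^{2/3}=1.5874\ldots$. By continuity, these finitely many points satisfy $x^\beta+y^\beta\ge2^\beta$ for some $\beta\in(2/3,1)$. So do $(0,2)$ and $(2,0)$. Since $x^\beta+y^\beta$ is concave and increasing, (5) follows. ∎

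**Lemma 6.** There is an absolute constant $\kappa>0$ such that, for every mirror symmetric $W$ and every $n\ge0$,

$$\mathrm E[T_nt_n]\ge\kappa\,2^{-n/3}\,Tt.$$

*Proof:* Choose $s_0\in(0,1/5)$ with $(2-4.3s_0)^\beta\ge2^{2/3}$. Put $K=4/s_0^2$ and $f(u)=\min(u^\beta,Ku)$. We claim that

$$f(\Phi^-)+f(\Phi^+)\ge2^{2/3}f(\Phi).$$

We may assume $\Phi>0$. If $\min(\sigma,\bar\sigma)\le s_0$, one of $L^\pm$ is at least $2-4.3s_0$. The claim then follows from $f(Lu)\ge L^\beta f(u)$ for $L\ge1$.

Otherwise $\sigma\bar\sigma\ge s_0/2$. By (2) and (4), $\sigma\bar\sigma\le\Phi\le4\sigma\bar\sigma\le1$, and likewise $\Phi^\pm\le1$. Part 4 of Lemma 4 now places $\Phi$, $\Phi^-$ and $\Phi^+$ in $[1/K,1]$. On this interval $f(u)=u^\beta$, so the claim follows from (5).

By Lemma 2 we may iterate, obtaining $\mathrm E f(\Phi_n)\ge2^{-n/3}f(\Phi)$. Finally, $2Tt\le\Phi\le f(\Phi)\le4KTt$, so $\kappa=1/(2K)$ works. ∎

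A polar code of length $N=2^n$ is specified by an information set $\mathcal S\subseteq\{-,+\}^n$, and its rate is $R=|\mathcal S|/N$. As in [1], its SC block error probability $P_e$ is averaged over uniform information symbols and uniform frozen symbols known to the decoder.

**Proposition 1.** There is an absolute constant $P_0>0$ with the following property. For every ternary DMC $W$ with $0<I(W)<1$ and every $D>0$, there are $\alpha=\alpha(W)>0$ and $N_0=N_0(W,D)$ such that any polar code of length $N\ge N_0$ satisfying

$$P_e\le P_0\qquad\text{or}\qquad\sum_{s\in\mathcal S}Z(W^s)\le D$$

has $R<I(W)$ and

$$N\ge\frac{\alpha}{(I(W)-R)^3}.$$

*Proof:* Put $a_n=\mathrm E[T_nt_n]$. By Lemma 2, $W_k$ is mirror symmetric except possibly when all $k$ signs are plus. Applying Lemma 6 to $W^-$, and then to the channels at level $k\le n$, gives for $n\ge1$

$$a_n\ge\tfrac\kappa2\,T^2(1-T^2)\,2^{-n/3},\qquad a_k\le2^{-k}+\kappa^{-1}2^{(n-k)/3}a_n.\tag{6}$$

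Regard $\mathcal S$ as an event for the random signs. By Lemma 1,

$$I(W)-R=\mathrm E[I_n;\mathcal S^c]-\mathrm E[1-I_n;\mathcal S]\ge\tfrac13a_n-\tfrac52\,\mathrm E[Z_n;\mathcal S].\tag{7}$$

Under the second hypothesis $\mathrm E[Z_n;\mathcal S]\le D/N$, and the result follows from (6).

For the first hypothesis, let $\delta_0=1/400$ and $h_k=\mathrm E[\sqrt{Z_k};Z_k\le\delta_0]$. If $Z_k\le\delta_0$, Lemma 1 gives

$$\mathrm E\big[\sqrt{Z_{k+1}}\,\big|\,W_k\big]\le\tfrac12\big(\sqrt{2+2\delta_0}+\sqrt{\delta_0}\big)\sqrt{Z_k}\le\tfrac34\sqrt{Z_k}.$$

If $Z_k>\delta_0\ge Z_{k+1}$, then $Z_k\le1/20$, and therefore $T_kt_k\ge(1-\frac32Z_k)Z_k^2\ge\delta_0^2/2$. Consequently
$$h_{k+1}\le\tfrac34h_k+2\delta_0^{-2}a_k.$$
We iterate this using (6). Since $\frac12<\frac34<2^{-1/3}$, the geometric sums converge, and

$$h_n\le C\big(a_n+(3/4)^n\big)$$

for an absolute constant $C$. Choose $\delta\in(0,\delta_0]$ with $15C\sqrt\delta\le1$, and set $P_0=\delta^2/3$.

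The SC decoder fails whenever its decision at an information index would be wrong given the correct preceding symbols. Thus $P_e\le P_0$ implies $P(W^s)\le P_0$ for all $s\in\mathcal S$, and Lemma 1 gives $Z(W^s)\le\delta$. Hence $\mathrm E[Z_n;\mathcal S]\le\sqrt\delta\,h_n$, and (7) becomes

$$I(W)-R\ge\tfrac16\big(a_n-(3/4)^n\big).$$

By (6), for large $n$ this is at least a positive multiple of $N^{-1/3}$. ∎

## IV. Future Research

On the binary erasure channel a blocklength of order $(I(W)-R)^{-3.639}$ suffices at any fixed error probability [9, Theorem 2]. The ternary erasure channel obeys the same recursion. Under the criteria of Proposition 1, the infimum of the scaling exponents of nontrivial ternary channels therefore lies in $[3,\,3.639]$. We do not know whether any ternary channel has a smaller exponent than the erasure channel. Nor do we know whether the cubic bound holds for larger primes, since the proof uses identities special to $\mathbb Z_3$.

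## Appendix: Supplementary Material

### A. Proof of the bound $T^+\le B$ in Lemma 3

Fix strictly positive vectors $\mathbf v_1,\mathbf v_2$, and let $\tau=T_1T_2$. Let $t_+$ be the average of $t(\mathbf v^+)$ over $u$, and let $c_-=c(\mathbf v^-)>0$.

Write $\check v_x=v_{x+1}v_{x+2}$ and $w(z)=\bar z^2-z$. From $3v_x=1+2\operatorname{Re}(z\omega^{-x})$ we get
$$9\check v_x=t+2\operatorname{Re}(w(z)\omega^{-x}).$$
By (1) and $1/v_u^-=27\check v_u^-/c_-$,

$$c_-t_+=81\sum_{u,x}\check v^-_u\,\check v_{1,u+x}\,\check v_{2,x}=t_1t_2(1-\tau)+2\operatorname{Re}\big[\overline{w(z_1)}\,w(z_2)\,w(z_1\bar z_2)\big].$$

The product in brackets equals
$$(T_1^2-\bar z_1^3)(T_2^2-z_2^3)-(z_1^3-T_1)(\bar z_2^3-T_2).$$
Its real part is $m_1T_2t_2+m_2T_1t_1-\tau(1-\tau)$. Substituting $2m=2T-t+c$ yields

$$t_+=\frac{Q}{c_-},\qquad Q=t_1^2t_2^2+c_1T_2t_2+c_2T_1t_1.$$

Reflecting $\mathbf v_2$ leaves $Q$ unchanged. The mean of $c_-$ over $\mathbf v_2$ and its reflection is

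$$c_*=1-3\tau+2m_1m_2=t_1t_2+T_1c_2+T_2c_1+\tfrac92p_1p_2.$$

By convexity, the corresponding mean of $t_+$ is at least $Q/c_*$. Put $e_i=1-3T_i-c_i/2$. The two expressions for $c_*$ give, respectively,

$$3t_1t_2-2c_*=c_1e_2+c_2e_1,\qquad Q-t_1t_2c_*=\tau(c_1t_2+c_2t_1)-\tfrac92t_1t_2p_1p_2.$$

Therefore

$$Q-c_*(t_1t_2-3p_1p_2)=c_1\left(\tau t_2-\tfrac32p_1p_2e_2\right)+c_2\left(\tau t_1-\tfrac32p_1p_2e_1\right).$$

By (2), $0\le p_1p_2\le\tau$ and $e_i=t_i/2-2T_i+\frac32p_i\le t_i/2$. Both terms on the right are thus nonnegative, so the mean of $t_+$ is at least $t_1t_2-3p_1p_2$.

By continuity this also holds for vectors with zero entries. Averaging over a mirror symmetric channel gives $t^+\ge t^2-3p^2$, which is $T^+\le B$. ∎

### B. Proof of Lemma 4

*Part 1.* By (3) and (4),

$$\frac{L^-}{1-\eta}=\frac{Tb^-}{b}=\sigma\left[1+\sigma-2\sigma p+\Big(\frac5{2\bar\sigma}-\bar\sigma\Big)p^2\right]\ge\sigma+\sigma^2-\frac{\sigma^3\bar\sigma}{5/2-\bar\sigma^2},$$

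where we minimized over $p$. The last expression is at least $\psi(\sigma)$, because

$$(1+7\sigma)(\tfrac52-\bar\sigma^2)-20\sigma=\bar\sigma\left[\tfrac52-(1+7\sigma)\bar\sigma\right]\ge0.$$

By Lemma 3, $\Phi^+\ge\varphi(T^+)$, where $\varphi(s)=s(3+s)(2-2s+c^2)/3$. This function is log-concave on $(0,1)$, and $0<A\le T^+\le B<1$. Hence $\Phi^+\ge\min\{\varphi(A),\varphi(B)\}$.

At the upper endpoint, $2-2B+c^2=3b^2$ and $3+B\ge(3+T)(1+\eta)$. So

$$\frac{\varphi(B)}\Phi\ge(1+\eta)\left[b(2-T)+\frac{3p^2b}T\right]\ge(1+\eta)\psi(\bar\sigma).$$

For the last step, replace $3$ by $5/2$ and repeat the preceding calculation with $T$ and $b$ exchanged.

At the lower endpoint, Cauchy–Schwarz and $2+c=(1-p)(3-\sigma)$ give

$$2(1-A)+c^2\ge\frac{1-A}{3-A}\,(1-p)^2(3-\sigma)^2.$$

It follows that

$$\frac{\varphi(A)}\Phi\ge\frac{4(3-\sigma)^2}{\bar\sigma(18+31\sigma)}\cdot\frac{(3+A)(1-A)}{3-A}.$$

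The last factor equals $1-A(1+A)/(3-A)$ and decreases in $A$. Since $T\le\sigma$, it is at least

$$\frac{(18+43\sigma+4\sigma^2)(18-5\sigma-12\sigma^2)}{(18+31\sigma)(18+19\sigma-4\sigma^2)}\ge\frac{\bar\sigma(4+\sigma)}4.$$

To check this inequality, clear denominators. The difference of the two sides is

$$108\sigma-480\sigma^2+803\sigma^3-47\sigma^4-124\sigma^5\ge\sigma(108-480\sigma+632\sigma^2)\ge0.$$

Thus $\varphi(A)/\Phi\ge\chi(\sigma)$.

*Part 5.* The function $T(1-T)/(3+T)$ has maximum $7-4\sqrt3<0.072$ and decreases for $T\ge1/2$. From $b\ge2t/3$ we get $T\ge2\sigma/(3-\sigma)$. For $\sigma>0.7,\,0.8,\,0.9$ this gives $T\ge14/23,\,8/11,\,6/7$, and hence $\eta\le126/1909,\,24/451,\,2/63$, respectively.

For the remaining parts, note that on $[0,1]$ we have $s\le\psi(s)\le s+s^2$ and

$$\psi''(s)=1.9-1.8s+4.2s^2>0,\qquad \chi''(s)=\frac2{31}\left(1+\frac{111^2\cdot106}{(18+31s)^3}\right)>0.\tag{8}$$

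The tangents at the endpoints give $\psi(s)\ge2-3.4(1-s)$ and $\chi(s)\ge2-\frac{77}{18}s$.

*Part 2.* The bound on $L^+$ follows from part 1 and these tangents. Since $T\le\sigma\le1/2$, we have $\eta\le\sigma\bar\sigma/3$. Hence

$$L^-\ge\psi(\sigma)-\tfrac13\sigma^2(1-\sigma^2)=\sigma+\frac{37-18\sigma+41\sigma^2}{60}\,\sigma^2\ge\sigma+\tfrac7{12}\sigma^2.$$

*Part 3.* Since $\eta\le t/4\le3\bar\sigma/8$, we have $L^-\ge\psi(\sigma)-2\eta\ge2-4.3\bar\sigma$. Next,

$$(18+31\sigma)(3\chi(\sigma)-5\bar\sigma)=18-110\sigma+149\sigma^2+3\sigma^3.$$

This is positive at $1/2$ and increasing thereafter. So $\chi(\sigma)\ge\frac53\bar\sigma\ge1.072\cdot\frac32\bar\sigma\ge(1+\eta)\psi(\bar\sigma)$, and part 1 gives the bound on $L^+$.

*Part 4.* We have $L^-\ge\sigma$ for $\sigma\le1/2$, and $L^-\ge0.928\sigma$ otherwise. Since $\chi$ decreases and $\chi(1)=20/49$, we also have $L^+\ge\min(\bar\sigma,20/49)$. Each of these bounds is at least $\sigma\bar\sigma$. ∎
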